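# The Dimension-Free Randomized Complexity of Projecting onto an Intersection of Convex Sets via Super Half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the projection of a point onto the nonempty intersection of $m$ closed convex sets which are known only through half-spaces. Given a point outside one of the sets, a fixed rule returns a half-space which contains that set and whose distance from the point is at least $\delta$ times that of the set.

Let $K\ge1$ be the ratio between a known bound on the initial distance to the intersection and the feasibility tolerance. We give a randomized algorithm which finds an approximate Euclidean projection with $O(mK^{2/3}+K^2/\delta^2)$ queries in expectation. It projects onto at most two half-spaces at a time. For $m\ge2$, $\delta\le1/2$, large $K$ and high dimension, the bound is optimal up to an absolute constant. Its first term does not involve $\delta$, and for $m\ge K^{2/3}$ exact projections onto the sets cannot reduce it.

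For objectives which are uniformly convex of power $p\ge2$ in any norm, the bound is $O(mK^{p/(p+1)}+(K/\delta)^p)$, and it is sharp in $\ell_p$ in the same sense. The method also minimizes the maximum of $m$ Lipschitz quasiconvex functions over a Euclidean ball, with probability at least $3/4$, in $O(mK^{2/3}+K^2)$ queries. This bound was known for convex functions, up to logarithmic factors.

## 1 Introduction

Dykstra's algorithm [6] computes the projection of a point onto an intersection of convex sets from projections onto the individual sets. Each of these may be a hard problem in itself. Iusem and Svaiter [15] replaced them by projections onto two half-spaces. Building on [2], Bregman, Censor, Reich and Zepkowitz-Malachi [7] then allowed one of the two to be any *$\delta$-super half-space*. This is a half-space which contains the set and cuts off the current point to a depth of at least $\delta$ times the constraint violation. They proved convergence under a Slater-type condition.

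As [7] points out, the exchange is useful when the half-spaces cost less than the projections they replace. To judge this one must know how many half-spaces are needed, and how the number grows as the cuts become shallow.

Let $m$ be the number of sets, $R$ a bound on the distance to their intersection, $\varepsilon$ the feasibility tolerance, and $K=R/\varepsilon$. Dykstra's algorithm needs order $K^2$ sweeps through the sets already for two lines meeting at an angle of order $1/K$. Pang obtained a rate of the same order for a half-space version of Haugazeau's method [14] under a regularity condition [20], and sublinear rates for a half-space version of Dykstra's method [21]. Methods with randomly chosen constraints are studied in, e.g., [17, 18, 23].

Much better bounds are known when the values of convex constraint functions are available. For minimizing the maximum of $m$ convex Lipschitz functions over a Euclidean ball, Carmon, Jambulapati, Jin and Sidford [8] showed that order $mK^{2/3}+K^2$ queries are necessary, and they nearly attained the first term. Asi, Carmon, Jambulapati, Jin and Sidford [3] proved the upper bound
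$$O\big([m(K\log m)^{2/3}+K^2]\log^2K\big).$$
Smooth functions on the simplex are treated in [9].

These methods accelerate the minimization of an exponential sum of the functions, so they rely on convexity and on accurate function values. A $\delta$-super half-space reveals the distance to a set only within a factor $1/\delta$, and a separating hyperplane does not reveal it at all. For separation oracles and for quasiconvex functions, we know of no dimension-free bound better than the $O(mK^2)$ of relaxation and normalized subgradient methods (see [1, 10, 16]).

In the present paper we show that, in the Euclidean case, the number of queries that a randomized method needs is of order
$$mK^{2/3}+(K/\delta)^2. \tag{1}$$
The upper bound (Theorem 9) holds for $K\ge1$, $0<\delta\le1$ and every dimension. It assumes that $R$ and $\delta$ are known and that the half-space returned depends only on the set and the point queried. The lower bound (Theorem 11) holds for $m\ge2$, $\delta\le1/2$, large $K$ and sufficiently high dimension. For $m\ge K^{2/3}$, its first term also applies to methods which use exact projections.

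Thus the price of shallow cuts is an additive term which does not depend on $m$. Once $m\ge K^{4/3}/\delta^2$, exact projections save at most a constant factor in the worst case.

Both theorems are proved for objectives which are uniformly convex of power $p\ge2$. Both also cover the task of approximating the solution in norm when a bound on a Lagrange multiplier is known. Section 6 applies the algorithm to quasiconvex minimax problems and to separating hyperplanes of depth zero. For convex functions it removes all the logarithms from the bound of [3].

The algorithm uses neither smoothing nor momentum. It averages selected iterates of a Haugazeau-type process [5, 14], in which the sets are drawn with adaptive probabilities. Reweighting of violated constraints is an idea of Clarkson [12]. The control of a maximum by weighted sums of squares appears in Christiano et al. [11], and our potential is a scalar shifted barrier in the manner of Batson, Spielman and Srivastava [4]. To these we add a way of measuring the violation of a constraint by the gain in the objective during a trial run of cuts. The sampling probabilities are chosen so that the discarded trial runs gain, in expectation, no more than the retained ones. The lower bounds adapt constructions from [8], [13] and [19].

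## 2 Oracles, Pairs and Probes: Definitions and Construction

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Distances and closed balls $B(x,r)$ refer to this norm, and $t_+:=\max\{t,0\}$. Fix $p\ge2$. The symbols $c_p$ and $C_p$ denote positive constants which depend only on $p$.

### 2.1 The Problem

We consider
$$\min\{f(x)\mid x\in Q\},\qquad Q:=\bigcap_{i=1}^mQ_i,\qquad Q_i:=\{x\mid q_i(x)\le0\}, \tag{2}$$
under the following assumptions.

- **Assumption (A1).** Each $q_i:\mathbb R^n\to\mathbb R$ is quasiconvex and 1-Lipschitz.
- **Assumption (A2).** $Q\cap\operatorname{dom}f\ne\emptyset$.
- **Assumption (B).** The function $f$ is closed, proper and convex, and
$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac1p\|y-x\|^p\quad\text{for all }x,y\text{ and all }g\in\partial f(x).$$

Every nonempty closed convex set satisfies (A1) with $q_i=\operatorname{dist}(\cdot,Q_i)$. Assumption (B) holds with $p=2$ for $\frac12\|x-x^0\|_2^2$, and for the negative entropy on the simplex with the $\ell_1$ norm. By Clarkson's inequality it holds in $\ell_p$ for $(2^{p-1}/p)\|x\|_p^p$.

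Under (B), $f$ is coercive and strictly convex on its domain. Let $x^0$ be its global minimizer, let $x^*$ be the solution of (2), and put
$$E(x):=p\,(f(x)-f(x^0)).$$

**Definition 1 ($\delta$-oracle).** *Let $0<\delta\le1$. A $\delta$-oracle is a map $(i,x)\mapsto S_i(x)$ with $S_i(x)=\mathbb R^n$ for $x\in Q_i$. For $x\notin Q_i$, the set $S_i(x)$ is a closed half-space such that*
$$Q_i\subseteq S_i(x),\qquad \operatorname{dist}(x,S_i(x))\ge\delta q_i(x).$$
*A query is one evaluation of this map.*

These are the $\delta$-super half-spaces of [7, Definition 1]. An algorithm knows $f$, $m$ and $\delta$, and learns about the constraints only through queries. We study two tasks.

- **Problem (P1).** Given $\varepsilon>0$ and $R$ with $E(x^*)\le R^p$, find $\hat x$ such that $f(\hat x)\le f(x^*)$ and $\max_iq_i(\hat x)\le\varepsilon$. Here $K:=R/\varepsilon$.
- **Problem (P2).** Given $\eta>0$ and $\Lambda$ with
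$$f(x^*)\le f(y)+\Lambda\max_iq_i(y)_+\quad\text{for all }y, \tag{3}$$
find $\hat x$ such that $\|\hat x-x^*\|\le\eta$. Here $K:=\Lambda/\eta^{p-1}$.

Problem (P1) needs no constraint qualification. For convex $q_i$, inequality (3) holds whenever (2) has Lagrange multipliers whose sum is at most $\Lambda$. Multipliers exist if some point of $\operatorname{dom}f$ satisfies all the constraints strictly.

### 2.2 Definition and Construction of Probes

The algorithm needs less information than a $\delta$-oracle provides.

**Definition 2 (Margin oracle).** *Let $C_1,\dots,C_m$ be convex sets, let $z\in\operatorname{dom}f$ and let $\gamma>0$. A margin oracle with target $z$ and margin $\gamma$ is a map which assigns to each $(i,x)$ one of the following:*

- *an acceptance, which is permitted only if $x\in C_i$;*
- *a rejection, together with a closed half-space $S$ such that $z\in\operatorname{int}S$ and $\operatorname{dist}(x,S)\ge\gamma$.*

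The target is not known to the algorithm. Until the end of Section 4.1 we fix a margin oracle and assume only (B).

**Definition 3 (Pair).** *We call $(x,L)$ a pair if $L=\{y\mid\langle g,y-x\rangle\ge0\}$ for some $g\in\partial f(x)$, and $z\in\operatorname{int}L$.*

For example, $(x^0,\mathbb R^n)$ is a pair. By (B), every pair satisfies
$$E(y)\ge E(x)+\|y-x\|^p\quad\text{for all }y\in L. \tag{4}$$
In particular, $E(x)\le E(z)$.

Let $(x,L)$ be a pair, and let $S$ be a closed half-space or $\mathbb R^n$, with $z\in\operatorname{int}S$. The polyhedron $L\cap S$ is a neighborhood of $z$, so it meets $\operatorname{ri}(\operatorname{dom}f)$. Let $x'$ minimize $f$ over $L\cap S$. By [22, Theorem 27.4], there is $g'\in\partial f(x')$ such that
$$L\cap S\subseteq L':=\{y\mid\langle g',y-x'\rangle\ge0\}.$$
We choose $g'$ by a fixed rule. Then $(x',L')$ is a pair, and we call the passage to it a *step with $S$*. In the Euclidean case, a step is the projection of $x^0$ onto the intersection of at most two half-spaces.

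**Definition 4 (Probe).** *The probe of the index $i$ from a pair $(x,L)$ is the following procedure. Starting from $(x,L)$, query $i$ at the current point. After each rejection, take a step with the returned half-space and query again. When an acceptance occurs, take one more step, with the original $L$, unless there was no rejection. If $(x',L')$ is the final pair, then the gain of the probe is*
$$e_i(x,L):=E(x')-E(x).$$

The gain is determined by $i$ and $(x,L)$, whether or not the probe is carried out.

**Lemma 5.** *Every probe is finite. If its gain is $e_i$, then it contains exactly one acceptance and at most $e_i/\gamma^p$ rejections. It has at most twice as many steps as rejections, and*
$$\operatorname{dist}(x,C_i)\le2e_i^{1/p}. \tag{5}$$

**Proof.** By (4), no step decreases $E$. A step which follows a rejection moves the point by at least $\gamma$, so it increases $E$ by at least $\gamma^p$. Since $E\le E(z)$ at every pair, the probe is finite and the counts follow.

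If there is no rejection, then $x\in C_i$. Otherwise, let $(y,M)$ be the pair at which the acceptance occurs. Then $y\in C_i$, $E(y)\ge E(x)$ and $x'\in L\cap M$. Applying (4) to $(x,L)$ and to $(y,M)$ gives
$$\|x'-x\|^p\le e_i,\qquad\|x'-y\|^p\le E(x')-E(y)\le e_i.$$
The triangle inequality yields (5). ∎

## 3 The Reweighted Half-space Algorithm

The algorithm records $T$ points and returns their average. For each set it keeps one number $s_i$, which measures how much more violation of that set the average can tolerate. Sets with small $s_i$ are drawn more often.

**Algorithm 6**

**1. Data at the beginning of an iterative step**

A pair $(x,L)$, positive numbers $s_1,\dots,s_m$, and the number and the sum of the points recorded so far.

**2. Initialization**

2.1. Take a pair $(x,L)$ and numbers $0<\tau\le R$ such that $E(z)-E(x)\le R^p$.

2.2. Set
$$T:=\big\lceil(R/\tau)^{p/(p+1)}\big\rceil,\qquad\sigma:=T\tau,\qquad\theta:=4^{-p-1},$$
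and $s_i:=\sigma$ for all $i$.

**3. Iterative step**

3.1. Define $\omega_0:=\sigma^{-p}$ and, for $1\le i\le m$,
$$\pi_i:=\frac{s_i^{-p-1}}{\sum_{j=1}^ms_j^{-p-1}},\qquad\omega_i:=\Big(\frac2{s_i}\Big)^p+\frac{\pi_i}{(\theta\tau)^p}. \tag{6}$$
Draw $i\in\{0,1,\dots,m\}$ with probability proportional to $\omega_i$.

3.2. If $i\ge1$, probe $i$ from $(x,L)$ and replace $(x,L)$ by the final pair of the probe.

3.3. If $i=0$, perform a *sweep*: probe every index $j$ from the same pair $(x,L)$, and keep only the gains $e_j$. The pair $(x,L)$ does not change. If
$$\sum_{j=1}^m\omega_je_j\le1, \tag{7}$$
then record $x$ and set
$$s_j\leftarrow s_j-e_j^{1/p}+\tau,\qquad1\le j\le m. \tag{8}$$

3.4. Once $T$ points have been recorded, counted with repetitions, stop. Return their average $\bar x$ and the current pair.

The algorithm stores $O(m+n)$ numbers. The weights change only when a point is recorded. The next lemma keeps their sum under control.

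**Lemma 7.** *Throughout Algorithm 6,*
$$\tau\le s_i\le2\sigma\quad(1\le i\le m),\qquad\sum_{i=1}^ms_i^{-p}\le m\sigma^{-p}. \tag{9}$$
*Consequently,*
$$\omega_i\ge\omega_0\quad(1\le i\le m),\qquad\sum_{i=1}^m\omega_i\le(2^pm+\theta^{-p}T^p)\,\omega_0. \tag{10}$$

**Proof.** The relations (9) hold initially. Assume that they hold before an update (8). Write $\ell_i:=e_i^{1/p}$, and let $s_i'$ be the new values. By (6), (7) and Jensen's inequality,
$$\ell_i\le\frac{s_i}2,\qquad\sum_i\pi_i\ell_i\le\Big(\sum_i\pi_ie_i\Big)^{1/p}\le\theta\tau. \tag{11}$$
Hence $s_i'\ge\tau$. There are at most $T$ updates, so $s_i'\le\sigma+T\tau=2\sigma$.

Since $s_i-\ell_i\ge s_i/2$ and $s_i'\le s_i+\tau\le2s_i$, the mean value theorem gives
$$(s_i-\ell_i)^{-p}-s_i^{-p}\le p\,\ell_i\,(s_i/2)^{-p-1},$$
$$(s_i')^{-p}-(s_i-\ell_i)^{-p}\le-p\,\tau\,(2s_i)^{-p-1}.$$
Adding these inequalities, summing over $i$ and using (11), we obtain
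$$\sum_i\big((s_i')^{-p}-s_i^{-p}\big)\le p\,2^{p+1}\sum_is_i^{-p-1}(\ell_i-\theta\tau)\le0.$$
This proves (9). The relations (10) follow from (6), (9) and $\sigma=T\tau$. ∎

## 4 Convergence and Complexity of Algorithm 6

### 4.1 The Convergence Theorem

**Theorem 8.** *Let Assumption (B) hold and let a margin oracle be given. Then Algorithm 6 stops with probability one. Its output $\bar x$ and its final pair $(x,L)$ satisfy*
$$\operatorname{dist}(\bar x,C_i)\le4\tau\quad(1\le i\le m),\qquad f(\bar x)\le f(x)\le f(z). \tag{12}$$
*In expectation, the run contains at most*

- *$2T$ sweeps,*
- *$(2^{p+1}+2)\,mT+2\theta^{-p}\,T^{p+1}$ acceptances,*
- *$2(R/\gamma)^p$ rejections and $4(R/\gamma)^p$ steps.*

**Proof.** The proof has four steps. Step 1 establishes (12). Step 2 derives two estimates, from which Step 3 counts the sweeps and acceptances, and Step 4 counts the rejections.

**Step 1:** Suppose that the algorithm stops. Let $x^1,\dots,x^T$ be the recorded points, and let $e_i^t$ be the gains found when $x^t$ was recorded. By (8), the final value of $s_i$ is $2\sigma-\sum_t(e_i^t)^{1/p}$. This value is positive by Lemma 7. The convexity of $C_i$ and (5) therefore give
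$$\operatorname{dist}(\bar x,C_i)\le\frac1T\sum_{t=1}^T2(e_i^t)^{1/p}\le\frac{4\sigma}T=4\tau.$$
The value of $f$ at the current pair never decreases and never exceeds $f(z)$. Since $f$ is convex, the rest of (12) follows.

**Step 2:** All sums over $k$ below run over the iterative steps which are executed. Their terms are nonnegative, so we may take expectations before knowing that the sums are finite.

At the beginning of iterative step $k$, evaluate the weights and the gains at the current data, and put
$$W_k:=\sum_{i=0}^m\omega_i,\qquad G_k:=\frac1{W_k}\sum_{i=1}^m\omega_i\,e_i(x,L).$$
These quantities are determined by the past. The number $G_k$ is the conditional expectation of the increase of $E(x)$ in this iterative step. The total increase is at most $R^p$, so
$$\mathbb E\sum_kG_k\le R^p. \tag{13}$$

Call $k$ *good* if the current data satisfy (7), and *bad* otherwise. For bad $k$ we have $1/W_k\le G_k$. For good $k$, a point is recorded with conditional probability $\omega_0/W_k$, and at most $T$ points are ever recorded. Hence
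$$\mathbb E\sum_k\frac{\omega_0}{W_k}=\mathbb E\sum_{k\text{ bad}}\frac{\omega_0}{W_k}+\mathbb E\sum_{k\text{ good}}\frac{\omega_0}{W_k}\le\frac{R^p}{T^p\tau^p}+T\le2T, \tag{14}$$
where the last inequality follows from the choice of $T$.

**Step 3:** The left-hand side of (14) is the expected number of sweeps. By (10), the conditional probability that iterative step $k$ executes 3.2 is at most $(2^pm+\theta^{-p}T^p)\,\omega_0/W_k$. By (14), the expected number of executions of 3.2 is therefore at most
$$2T\,(2^pm+\theta^{-p}T^p).$$
In particular, the algorithm stops with probability one. An execution of 3.2 contains one acceptance, and a sweep contains $m$ of them. This gives the bound on the acceptances.

**Step 4:** In iterative step $k$, the index $i$ is probed with conditional probability $(\omega_i+\omega_0)/W_k$. By Lemma 5 and the inequality $\omega_0\le\omega_i$, the conditional expectation of the number of rejections is at most
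$$\sum_{i=1}^m\frac{\omega_i+\omega_0}{W_k}\cdot\frac{e_i(x,L)}{\gamma^p}\le\frac{2G_k}{\gamma^p}.$$
Now (13) bounds the rejections, and Lemma 5 bounds the steps. ∎

### 4.2 The Complexity with $\delta$-Super Half-spaces

**Theorem 9.** *Let Assumptions (A1), (A2) and (B) hold, let a $\delta$-oracle be given, and let $K\ge1$. Then each of the Problems (P1) and (P2) can be solved, with probability one, with an expected number of queries at most*
$$C_p\big(mK^{p/(p+1)}+(K/\delta)^p\big). \tag{15}$$
*The expected number of minimizations of $f$ over two half-spaces is at most $C_p(K/\delta)^p$, for every $m$.*

**Proof.** We begin with (P1). Put
$$z:=x^*,\qquad\gamma:=\delta\varepsilon/4,\qquad C_i:=\{x\mid q_i(x)\le\varepsilon/2\}.$$
Accept $(i,x)$ if $\operatorname{dist}(x,S_i(x))\le2\gamma$. By Definition 1, this implies $x\in C_i$. Otherwise reject, and return the half-space $S_i(x)+B(0,\gamma)$. It contains $x^*$ in its interior and lies at distance at least $\gamma$ from $x$. We have thus defined a margin oracle.

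Run Algorithm 6 from $(x^0,\mathbb R^n)$ with $\tau:=\varepsilon/8$. By (12) and (A1), the output satisfies $q_i(\bar x)\le\varepsilon/2+4\tau=\varepsilon$ and $f(\bar x)\le f(x^*)$. Since $T\le2(8K)^{p/(p+1)}$ and $R/\gamma=4K/\delta$, Theorem 8 gives the stated counts. The same argument applies to any initial pair with $E(x^*)-E(x)\le R^p$.

We turn to (P2). By (3), (A1) and (4),
$$E(x^*)\le p\Lambda\|x^0-x^*\|\le p\Lambda\,E(x^*)^{1/p}.$$
Hence $E(x^*)\le R_0^p$, where $R_0:=(p\Lambda)^{1/(p-1)}$. Define
$$R_j:=2^{-j}R_0,\qquad\varepsilon_j:=\frac{R_{j+1}^p}{p\Lambda}.$$

Stage $j$ starts from a pair with $E(x^*)-E(x)\le R_j^p$ and runs the procedure above with $R_j$ and $\varepsilon_j$. By (12) and (3), its output $\bar x$ and its final pair $(x',L')$ satisfy
$$E(x^*)-E(x')\le E(x^*)-E(\bar x)\le p\Lambda\varepsilon_j=R_{j+1}^p.$$
So $(x',L')$ can start stage $j+1$. We stop as soon as $R_j\le\eta$. By (4), the current point is then within $\eta$ of $x^*$.

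The ratios $R_j/\varepsilon_j=2^p\,2^{j(p-1)}$ grow geometrically. In every executed stage $R_j>\eta$, so $R_j/\varepsilon_j\le2^ppK$. Summing the costs of the stages completes the proof. ∎

**Remark 10.** Every queried point belongs to a pair, so $\|x-x^0\|^p\le E(x)\le E(x^*)$. The depth condition of Definition 1 is therefore needed only on $B(x^0,R)$ for (P1), and on $B(x^0,R_0)$ for (P2).

## 5 Lower Bounds

In this section the norm is that of $\ell_p$, $q_i=\operatorname{dist}(\cdot,Q_i)$ and $f(x)=(c/p)\|x\|^p$. We take $c=1$ for $p=2$ and $c=2^{p-1}$ for $p>2$. An algorithm may be randomized, may query arbitrary points, and may use unlimited memory and arithmetic. We call it *reliable* if it succeeds with probability at least $2/3$ on every instance.

**Theorem 11.** *There is $K_0=K_0(p)$ such that the following holds for each of the Problems (P1) and (P2), for every $K\ge K_0$, and for every dimension $n$ which is sufficiently large in terms of $p$, $m$, $K$ and $\delta$.*

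*(i) If $m\ge K^{p/(p+1)}$, then every reliable algorithm makes at least $c_p\,mK^{p/(p+1)}$ queries in expectation on some instance. This holds even if every query returns the nearest point of $Q_i$.*

*(ii) If $m\ge2$ and $\delta\le1/2$, then every reliable algorithm makes at least*
$$c_p\big(mK^{p/(p+1)}+(K/\delta)^p\big)$$
*queries in expectation on some instance with some $\delta$-oracle.*

Since the norm is smooth, a point and its nearest point in $Q_i$ determine a 1-super half-space. Thus (i) also applies to $\delta$-oracles, for every $\delta$.

### 5.1 Construction of Hidden Coordinates

Let $k$ be even and $n>kd$. Choose $k$ disjoint blocks of $d$ coordinates, none of which contains the last coordinate. Let $u_j$ have independent uniform signs $\pm1$ on block $j$ and zeros elsewhere. Put
$$v_j:=d^{-1/p}u_j,\qquad\xi_j(x):=d^{1/p-1}\langle u_j,x\rangle.$$
Then $\|v_j\|=\xi_j(v_j)=1$. Hölder's inequality gives $\sum_j|\xi_j(x)|^p\le\|x\|^p$.

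If $y$ is fixed, then $\mathbb E\,\xi_j(y)^2\le\|y\|^2/d$, again by Hölder's inequality. Hence
$$\mathbb P\{|\xi_j(y)|>t\}\le\frac{\|y\|^2}{d\,t^2}\qquad(t>0). \tag{16}$$
We also put
$$r:=k^{1/p},\qquad\beta:=\frac1{2k},\qquad a_j:=1-j\beta\in[\tfrac12,1],\qquad w(x):=\max_iq_i(x).$$

**Lemma 12.** *Suppose that $\sum_ja_jv_j\in Q$ and that, for some $\kappa>0$,*
$$\frac1k\sum_{j=1}^k(a_j-\xi_j(x))_+\le\kappa\,w(x)\quad\text{for all }x. \tag{17}$$
*Then $x^*=\sum_ja_jv_j$, and the values $R=c^{1/p}r$ and $\Lambda=ck\kappa$ are admissible in (P1) and (P2). Moreover, let $\varepsilon:=1/(9\kappa)$ and $\eta:=r/8$. If $w(\hat x)\le\varepsilon$ or $\|\hat x-x^*\|\le\eta$, then*
$$\xi_j(\hat x)>1/4\quad\text{for some }j>k/2. \tag{18}$$

**Proof.** By convexity, $|\xi|^p\ge a^p-p(a-\xi)_+$ for $0\le a\le1$. With (17), this gives
$$f(x)\ge\frac cp\sum_j|\xi_j(x)|^p\ge f\Big(\sum_ja_jv_j\Big)-ck\kappa\,w(x).$$
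This identifies $x^*$ and proves (3). Also $E(x^*)=c\sum_ja_j^p\le ck$.

If (18) fails, then $a_j-\xi_j(\hat x)\ge1/4$ for $k/2$ indices. By (17), $w(\hat x)\ge1/(8\kappa)>\varepsilon$. Also $\|\hat x-x^*\|\ge(k/2)^{1/p}/4>\eta$. ∎

For these values, both $R/\varepsilon$ and $\Lambda/\eta^{p-1}$ are at most $A_p\,r\kappa$, where $A_p:=\max\{9c^{1/p},8^{p-1}c\}$. Since $R$ and $\Lambda$ may be enlarged, the instance is available for every $K\ge A_p\,r\kappa$.

### 5.2 Proof of Theorem 11

The proof has three steps. Step 1 is a reduction, Step 2 proves (i), and Step 3 proves (ii).

**Step 1:** Suppose that a reliable algorithm makes at most $M/3$ queries in expectation on every instance. If we cut it off when it tries to exceed $M$ queries, it still succeeds with probability at least $1/3$. It therefore suffices to give a random instance on which every deterministic algorithm with at most $M$ queries succeeds with probability less than $1/3$. Below, $o(1)$ refers to $d\to\infty$ and is uniform over such algorithms.

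**Step 2:** We use a chain of constraints hidden among the $m$ indices, as in [8]. Let $m\ge k$, and let $i_1,\dots,i_k$ be distinct indices, chosen uniformly at random and independently of the signs. With $\xi_0\equiv1$ and $B:=B(0,r)$, define
$$Q_{i_j}:=\{x\in B\mid\xi_j(x)\ge\xi_{j-1}(x)-\beta\},\qquad1\le j\le k,$$
and let $Q_i:=B$ for all other $i$.

The point $\sum_ja_jv_j$ belongs to $Q$. Every $x$ satisfies $\xi_j(x)\ge\xi_{j-1}(x)-\beta-2w(x)$, so (17) holds with $\kappa=2k$. Every successful output has norm at most $2r$.

Let $M:=mk/64$. We run the algorithm against a simulated oracle, which passes through stages $t=0,1,\dots,k$. In stage $t<k$, it answers queries with index among $i_1,\dots,i_{t+1}$ correctly, and answers all other queries as if the set were $B$. The first query with index $i_{t+1}$ ends stage $t$. In stage $k$ all answers are correct.

A point which is queried or output in stage $t$ has been computed without using $u_{t+1},\dots,u_k$. By (16) and a union bound, the following holds with probability $1-o(1)$. For every such point $y$, its nearest point $y'$ in $B$ satisfies
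$$|\xi_j(y')|\le\beta/2\quad\text{for all }j>t. \tag{19}$$
On this event, $y'\in Q_{i_j}$ for all $j\ge t+2$. So $y'$ is also the nearest point of these sets, and all simulated answers are correct. By (18) and (19), success then requires the stages $0,\dots,k/2-1$ to be completed.

Call a stage *short* if it is completed with at most $m/16$ queries. Given the history before stage $t<k/2$, the index $i_{t+1}$ is uniform among $m-t\ge m/2$ indices, and the answers do not depend on it until it is queried. So this stage is short with probability at most $1/8$. The expected number of short stages among the first $k/2$ is thus at most $k/16$.

If these $k/2$ stages are completed with at most $M$ queries, then at least $k/4$ of them are short. By Markov's inequality this has probability at most $1/4$. Hence the probability of success is at most $1/4+o(1)$.

Take the largest even $k$ with $2A_p\,k^{(p+1)/p}\le K$. For $K\ge K_0$ we have $c_pK^{p/(p+1)}\le k\le K^{p/(p+1)}\le m$. This proves (i).

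**Step 3:** We use a steep epigraph of a function of the type introduced in [19]. Write points as $(x,t)$, where $t$ is the last coordinate. Put $\lambda:=1/(4\delta)$ and
$$\varphi(x):=\max\{2\|x\|-2r,\ a_1-\xi_1(x),\ \dots,\ a_k-\xi_k(x)\}.$$
Define
$$Q_1:=\{(x,t)\mid t\ge\lambda\varphi(x)\},\qquad Q_2:=\{(x,t)\mid t\le0\},$$
and let the remaining sets be $\mathbb R^n$. Then $(\sum_ja_jv_j,0)\in Q$.

At a point outside $Q_2$, the oracle for $Q_2$ returns $Q_2$. At a point $(x,t)\notin Q_1$, let $g$ be the gradient of the first term which attains the maximum in $\varphi(x)$. The oracle for $Q_1$ returns
$$\{(x',t')\mid t'\ge\lambda\varphi(x)+\lambda\langle g,x'-x\rangle\}.$$
Since $\|g\|_*\le2$ and $2\lambda+1\le1/\delta$, the distance from $(x,t)$ to this half-space is at least
$$\delta(\lambda\varphi(x)-t)\ge\delta\,q_1(x,t).$$
So we have a $\delta$-oracle.

Let $w=w(x,t)$. Then $t\le w$, and some $(x',t')\in Q_1$ lies within $w$ of $(x,t)$. Hence $t'\le2w$ and $\varphi(x')\le8\delta w$. It follows that
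$$\frac1k\sum_j(a_j-\xi_j(x))_+\le8\delta w+\frac1k\sum_j|\xi_j(x-x')|\le\Big(8\delta+\frac1r\Big)w.$$
Thus (17) holds with $\kappa=8\delta+1/r$. Also $\|x\|\le r+4\delta w+w$, which is at most $2r$ when $w\le\varepsilon$. So in both problems the $x$-part of a successful output has norm at most $2r$.

Let $M:=k/2$. We answer the $s$-th query by a simulated oracle which omits from $\varphi$ the terms with $j>s$. The $s$-th query point $(x,t)$ is then independent of $u_s,\dots,u_k$.

If $\|x\|\ge2r+1$, the first term of $\varphi$ attains the maximum, and the simulated answer is correct. Otherwise, (16) shows that, with probability $1-o(1)$, we have $|\xi_j(x)|\le\beta/2$ for all $j\ge s$. In that case
$$a_j-\xi_j(x)\le a_s-\beta/2\le a_s-\xi_s(x)\quad\text{for all }j>s,$$
and the simulated answer is again correct.

The output of the simulated run is independent of the $u_j$ with $j>k/2$. By (16) and (18), the probability of success is $o(1)$.

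Take the largest even $k$ with $A_p(8\delta k^{1/p}+1)\le K$. For $K\ge K_0$ we have $k\ge c_p(K/\delta)^p$, so order $(K/\delta)^p$ queries are necessary. If $m\ge K^{p/(p+1)}$, this bound and (i) together give (ii). Otherwise $mK^{p/(p+1)}\le K^2\le(K/\delta)^p$, and (ii) follows from this bound alone. ∎

## 6 Particular Cases

We return to an arbitrary norm and a function $f$ which satisfies (B). We describe three sources of half-spaces.

### 6.1 Construction via Normals to Level Sets

Let $h$ be quasiconvex and 1-Lipschitz. A *first-order query* at $x$ returns $h(x)$ and a vector $u\ne0$, chosen by a fixed rule, such that
$$\langle u,y-x\rangle\le0\quad\text{whenever }h(y)<h(x).$$
For convex $h$, any nonzero subgradient will do.

Suppose that $h(x)>0\ge h(y)$. On the open ball of radius $h(x)$ about $y$, the function $h$ is smaller than $h(x)$. Hence
$$\langle u,x-y\rangle\ge\|u\|_*\,h(x). \tag{20}$$
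As an inequality in $y$, (20) defines a 1-super half-space for $\{h\le0\}$. Thus Theorem 9 applies with $\delta=1$.

**Theorem 13.** *Let (B) hold, and assume that $E\le R^p$ on $X:=\operatorname{dom}f$. Let $h_1,\dots,h_m$ be quasiconvex and 1-Lipschitz on $\mathbb R^n$, let $F:=\max_ih_i$, and let $K:=R/\varepsilon\ge1$. Then, with probability at least $3/4$, a point $\hat x\in X$ with $F(\hat x)\le\min_XF+\varepsilon$ can be found with at most*
$$C_p\big(mK^{p/(p+1)}+K^p\big)$$
*first-order queries.*

**Proof.** The set $X$ is compact and lies in $B(x^0,R)$. Write $F^*:=\min_XF$. We maintain a lower bound $a$ for $F^*$ and a point of $X$ at which $F\le b$. Initially the point is $x^0$, $b=F(x^0)$ and $a=b-R$.

While $b-a>\varepsilon$, put $\alpha:=(b-a)/3$. Run the procedure for (P1) with $q_i:=h_i-a-\alpha$ and tolerance $\alpha$. Abandon the run if a step is impossible or if the number of queries exceeds twice the bound (15). Check any output with $m$ further queries.

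If $F^*\le a+\alpha$, then (A2) holds. By Markov's inequality, the run then produces a point of $X$ with $F\le a+2\alpha$ with probability at least $1/2$. We make several independent runs. If one of them produces such a point, we set $b:=a+2\alpha$. Otherwise we set $a:=a+\alpha$.

In both cases $b-a$ is multiplied by $2/3$, so the number of stages is known in advance. Number the stages backwards by $j=0,1,\dots$, and make $j+3$ runs in stage $j$. The probability that $a$ is ever raised incorrectly is at most $\sum_j2^{-j-3}\le1/4$. In stage $j$ we have $3\le R/\alpha\le3K(2/3)^j$. Since $\sum_j(j+3)(2/3)^{jp/(p+1)}$ is finite, the total cost is as stated. ∎

For a Euclidean ball the bound is $O(mK^{2/3}+K^2)$. It matches, up to a constant factor, the high-dimensional lower bound for convex functions in [8]. The theorem also covers the simplex with the $\ell_1$ norm, where $p=2$ and $R^2=2\log n$.

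### 6.2 Construction via Interior Points in the Sets

Let $q_i=\operatorname{dist}(\cdot,Q_i)$, and suppose that a ball $B(y^i,\rho)\subseteq Q_i$ is known for each $i$. For $x\notin Q_i$, the construction of [7, Section 5.2] finds the boundary point $b$ of $Q_i$ on the segment $[y^i,x]$. It returns a supporting half-space $S=\{y\mid\langle u,y-b\rangle\le0\}$, where we may take $\|u\|_*=1$.

Since $\langle u,b-y^i\rangle\ge\rho$, we have
$$\operatorname{dist}(x,S)=\frac{\|x-b\|}{\|b-y^i\|}\,\langle u,b-y^i\rangle\ge\frac{\rho}{\|x-y^i\|}\,q_i(x).$$
Put $D:=R+\max_i\|x^0-y^i\|$. Under (A2), Remark 10 shows that Theorem 9 applies to (P1) with $\delta=\min\{1,\rho/D\}$. Small inscribed balls therefore affect only the term of (15) which is independent of $m$.

### 6.3 Construction via Separating Hyperplanes of Depth Zero

When the intersection contains a ball, no information about depth is needed.

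**Corollary 14.** *Let (B) hold and let $C_1,\dots,C_m$ be convex sets. Suppose that a fixed rule, given $(i,x)$, either confirms that $x\in C_i$ or returns $u\ne0$ with $\langle u,y-x\rangle\le0$ for all $y\in C_i$. Let $\gamma>0$ and $R$ be known numbers such that $B(z,2\gamma)\subseteq\bigcap_iC_i$ for some $z$ with $E(z)\le R^p$.*

*Then, for $0<\varepsilon\le R$, a point within $\varepsilon$ of every $C_i$ can be found with an expected number of queries at most*
$$C_p\Big(m\,(R/\varepsilon)^{p/(p+1)}+\big(R/\min\{\varepsilon,\gamma\}\big)^p\Big).$$
*In expectation, at most $2(R/\gamma)^p$ of these queries return a hyperplane. All the others only confirm membership.*

**Proof.** A returned vector satisfies $\langle u,x-z\rangle\ge2\gamma\|u\|_*$. So the half-space
$$\{y\mid\langle u,x-y\rangle\ge\gamma\|u\|_*\}$$
contains $z$ in its interior, and it lies at distance $\gamma$ from $x$. This defines a margin oracle. Apply Theorem 8 from $(x^0,\mathbb R^n)$ with $\tau=\varepsilon/4$. ∎
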